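\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Naturals}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\begin{document}

\title{Asymptotic No-Free-Lunch in the Continuum:\\
A Sharp Threshold for Regular Stationary Covariances}
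\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurable second-order process on which all search algorithms perform alike is known to be
constant. This does not tell whether blind search can be beaten by any appreciable amount when
the goal is to minimise. We measure performance by the expected fraction of the domain that
lies below the best value found, and consider all centred measurable processes on $[0,1]^d$
with null level sets and a given stationary covariance. The spectral density is assumed
comparable to a positive, radially nonincreasing, doubling function, and $F(R)$ denotes its
mass outside the ball of radius $R$. We prove that the optimal speed-up over blind search
tends to infinity with the budget for every such process if and only if $R^dF(R)\to0$. It
tends to $1$ for some such process, so that blind search is asymptotically optimal, if and
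only if $R^dF(R)\to\infty$. For Mat\'ern covariances the threshold is the smoothness $d/2$.
For processes with null level sets on any standard probability space, covariance eigenvalues
$o(k^{-2})$ force the speed-up to tend to infinity, and eigenvalues $O(k^{-2})$ force its lower
limit to exceed~$1$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

The No-Free-Lunch (NFL) Theorem of Wolpert and Macready \cite{WM} says that all non-revisiting
search algorithms are equivalent when the objective is drawn uniformly from the functions between
two finite sets. Schumacher, Vose and Whitley \cite{SVW} and Igel and Toussaint \cite{IT}
identified the other finite models with this property.

For continuous domains the literature offers two answers. NFL theorems survive if measurability
is not required; see Rowe, Vose and Wright \cite{RVW}, Vose \cite{Vose}, and the probabilistic
formulation of Lockett and Miikkulainen \cite{LM}. For measurable processes they fail, as shown
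by Auger and Teytaud \cite{AT}. Alabert, Berti, Caballero and Ferrante \cite{ABCF} traced the
failure to the covariance function, and proved that a measurable second-order process with the
NFL property is constant. They concluded that in practice there is always some information
that allows one to improve on blind search. They also asked what happens when only the best
value found matters, and when evaluations are noisy.

Our goal is to find out how much the covariance alone really guarantees for minimisation. We
define the \emph{speed-up} $\Gamma_n(f)$ of a process $f$ as the factor by which the best
algorithm improves on blind search after $n$ evaluations. Performance is the expected fraction of
the domain that is better than the best point visited. Throughout, processes are centred,
measurable and of second order, with integrable variance, and their level sets have measure zero.
Their paths need not be continuous.

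The main result is Theorem \ref{thm:main}. It concerns stationary covariances on $[0,1]^d$ that
are \emph{regular}, meaning that the spectral density is comparable to a positive, radially
nonincreasing, doubling function. Let $F(R)$ be the spectral mass at frequencies above $R$.
Then $\Gamma_n\to\infty$ for all processes with the given covariance exactly when
$R^dF(R)\to0$, and $\Gamma_n\to1$ for some process with that covariance exactly when
$R^dF(R)\to\infty$. The second statement is a No-Free-Lunch theorem inside the measurable
framework of \cite{AT,ABCF}. It does not contradict those papers, because it is asymptotic and
one-sided: some algorithms are worse than blind search, but none is better to leading order.

The threshold runs through the middle of the models used in practice. For the Mat\'ern family it
is the smoothness $\nu=d/2$. The Ornstein--Uhlenbeck covariance on $[0,1]$ is therefore
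critical. The common choice $\nu=5/2$ guarantees an unbounded speed-up in dimension at most
four, only a constant factor in dimension five, and no asymptotic gain from dimension six on.

The exponent $d/2$ is familiar from the Sobolev embedding and from Kolmogorov's continuity
criterion, and hiding a bump from the algorithm is the standard source of lower bounds in
optimisation over smoothness classes; see Bull \cite{Bull} and Singh \cite{Singh}. Those bounds
concern the error in value, hold up to constants, and use a different hard instance for each
budget. Here a single process must serve for all large budgets, have exactly a prescribed
covariance, and give the constant $1$. On the algorithmic side, the closest work is that of
Salgia, Vakili and Zhao \cite{SVZ}, who combine random exploration, kriging and shrinking of the
domain. The algorithm of Theorem \ref{thm:unbounded} follows the same plan. Their analysis,
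like that of \cite{Bull}, assumes that the objective lies in a reproducing kernel Hilbert space;
the other usual assumption is that it is Gaussian \cite{SKKS}. Our positive results use second
moments only, and no topology on the domain. In the critical case we use determinantal point
processes, which Dodge, Jamieson and Smith \cite{DJS} proposed as a substitute for blind search.

Section \ref{sec:Prelim} collects the notions that we need. In Section \ref{sec:Main} we prove
two free-lunch theorems on general domains (Theorems \ref{thm:unbounded} and
\ref{thm:critical}), construct the hard processes (Theorem \ref{thm:hard}), and deduce the
classification. Section \ref{sec:Conc} discusses what remains open.

\section{Preliminaries}\label{sec:Prelim}

\subsection{Algorithmic concepts}

The domain is a standard Borel space $\X$ with a probability measure $\lambda$. The main example
is the cube $I=[0,1]^d$ with Lebesgue measure. Let $f\colon\X\to\Reals$ be measurable.

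An \emph{algorithm} $A$ chooses points $X_1,X_2,\dots$ and observes $Y_i=f(X_i)$. Each point is
a measurable function of the earlier points and observations and of a random seed, which is
independent of $f$ when $f$ is random. \emph{Blind search} takes the $X_i$ independent with law
$\lambda$. We speak of \emph{noisy evaluations} when $Y_i=f(X_i)+\zeta_i$, where the $\zeta_i$
are i.i.d., centred, of finite variance $\varsigma^2$, and independent of $f$ and of the seed.
Evaluations are exact unless we say otherwise.

In both cases the performance after $n$ steps is the \emph{rank} of the best point visited,
\[
  Q_n=Q_n^A:=\lambda\Big\{x:\ f(x)<\min_{i\le n}f(X_i)\Big\}\ .
\]
This expresses the minimum on a scale that is invariant under increasing transformations of
$f$. The scale is customary in the analysis of random search \cite{ZS,MV}.

We call $f$ \emph{tie-free} if $\lambda\{f=c\}=0$ for all $c\in\Reals$. For such $f$ and
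$0<\delta<1$, put
\[
  c_\delta:=\inf\{c:\ \lambda\{f\le c\}\ge\delta\}\ ,\qquad T_\delta:=\{f\le c_\delta\}\ .
\]
Then $\lambda(T_\delta)=\delta$, the map $\delta\mapsto c_\delta$ is strictly increasing, and
$Q_n\le\delta$ as soon as one of $X_1,\dots,X_n$ lies in $T_\delta$. Under blind search the
variables $\lambda\{f<f(X_i)\}$ are independent and uniform on $[0,1]$, so that
\begin{equation}\label{eq:blind}
  P\{Q_n>y\}=(1-y)^n\quad(0\le y\le1)\ ,\qquad \E[Q_n]=\frac1{n+1}\ .
\end{equation}
Thus blind search performs identically on all tie-free functions.

\subsection{Probability concepts}

A process $f\colon\Omega\times\X\to\Reals$ is \emph{measurable} if it is jointly measurable, and
of \emph{second order} if each $f(x)$ is square-integrable. Our starting point, which is not used
in the proofs, is the following.

\begin{theorem}
\emph{(\cite{ABCF}, Theorem 3.9 and Corollary 3.10 of the arXiv version).}
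Let $f$ be a measurable second-order process on $[0,1]$. Suppose that for every $n$ the law of
$(Y_1,\dots,Y_n)$ is the same for all non-revisiting algorithms. Then $f(x)=f(y)$ almost surely,
for all $x$ and $y$.
\end{theorem}

We call a process \emph{admissible} if it is measurable, centred and of second order, its paths
are almost surely tie-free, and its covariance $K(x,y)=\E[f(x)f(y)]$ satisfies
$\int K(x,x)\,d\lambda<\infty$. The integral operator with kernel $K$ on $L^2(\lambda)$ then
has summable eigenvalues $\alpha_1\ge\alpha_2\ge\dots\ge0$, with orthonormal eigenfunctions
$e_k$. Let $\pi_m$ be the orthogonal projection on the span of $e_1,\dots,e_m$, and $\|\cdot\|$
the norm of $L^2(\lambda)$. The optimality of the Karhunen--Lo\`eve expansion says that
\begin{equation}\label{eq:KL}
  \tau(m):=\sum_{k>m}\alpha_k=\E\|f-\pi_mf\|^2=\min_{\dim V\le m}\E[\dist(f,V)^2]\ .
\end{equation}

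We use the following facts about a Poisson process $\Xi$ with atomless $\sigma$-finite intensity
$\mu$ (see \cite{LP}). Its restrictions to disjoint sets are independent, and it misses a set $T$
with probability $e^{-\mu(T)}$. For $H\ge0$ the sum $\sum_{p\in\Xi}H(p)$ has mean $\int H\,d\mu$
and, if this is finite, variance $\int H^2\,d\mu$. More generally, the \emph{Mecke formula}
states that $\E\sum_{p\in\Xi}H(p,\Xi\setminus\{p\})=\int\E[H(p,\Xi)]\,\mu(dp)$ for $H\ge 0$.

Finally, let $J(x,y)=\sum_k\beta_k u_k(x)u_k(y)$ be a finite sum with orthonormal $u_k$ and
$0\le\beta_k\le1$. There is a finite random subset of $\X$, the \emph{determinantal process}
with kernel $J$, with the following property \cite{HKPV}. For each measurable $T$, the number of
its points in $T$ is distributed as a sum of independent Bernoulli variables whose parameters
are the eigenvalues of the operator $\ind_TJ\ind_T$.

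\section{Main results}\label{sec:Main}

\begin{dfn}
The \emph{speed-up} of an admissible process $f$ at budget $n$ is
\[
  \Gamma_n(f):=\frac{1}{(n+1)\inf_A\E[Q_n^A]}\in[1,\infty]\ ,
\]
where the algorithm may depend on $n$ and on the law of $f$. We say that $f$ has the
\emph{asymptotic No-Free-Lunch property} if $\Gamma_n(f)\to1$.
\end{dfn}

By \eqref{eq:blind}, blind search needs about $\Gamma_n(f)\,n$ evaluations to match what the best
algorithm does with $n$.

\begin{dfn}\label{def:regular}
A covariance on $I=[0,1]^d$ is \emph{regular} if
$K(x,y)=\int_{\Reals^d}e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$, where $S$ is even and integrable, and
there are a nonincreasing function $s\colon[0,\infty)\to(0,\infty)$ and a constant $\Delta\ge1$
such that
\[
  s(|\xi|)\le S(\xi)\le\Delta s(|\xi|)\ ,\qquad s(R)\le\Delta s(2R)
\]
for all $\xi$ and $R$. We then write
\[
  F(R):=\int_{|\xi|>R}S(\xi)\,d\xi\ ,\qquad \ell(R):=R^dF(R)\ .
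\]
\end{dfn}

\begin{examples}\label{ex}
\leavevmode
\begin{enumerate}
\item The Mat\'ern covariance of smoothness $\nu>0$, with any variance and length scales, has
$S(\xi)\asymp(1+|\xi|)^{-2\nu-d}$. It is regular, and $\ell(R)\asymp R^{d-2\nu}$ for $R\ge1$.
The case $d=1$, $\nu=1/2$ is the Ornstein--Uhlenbeck covariance $e^{-|x-y|}$.
\item The covariances of Brownian motion and of the Brownian bridge are not stationary. They have
$\alpha_k\asymp k^{-2}$, so that Theorem \ref{thm:critical} below applies to them.
\end{enumerate}
\end{examples}

We begin with the positive results, on a general domain. Both start from a blind sample
$X=(X_1,\dots,X_n)$ and the kriging predictor with a nugget $\rho>0$. Let $G=(K(X_i,X_j))_{i,j}$
and $\mathbf k(x)=(K(x,X_i))_i$, and define
\[
  w(x):=(G+\rho)^{-1}\mathbf k(x)\ ,\quad
  \tilde f(x):=\sum_{i=1}^nw_i(x)f(X_i)\ ,\quad
  \sigma^2(x):=K(x,x)-\mathbf k(x)\cdot w(x)\ .
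\]
Expanding the square gives, for any admissible process,
\begin{equation}\label{eq:sigma}
  \E\big[(f(x)-\tilde f(x))^2\mid X\big]+\rho|w(x)|^2=\sigma^2(x)\ .
\end{equation}
The next lemma rests on the standard leave-one-out formula for ridge leverage scores, and on
the fact that these scores add up to the effective dimension (cf.\ \cite{AM}).

\begin{lemma}\label{lem:kriging}
For all integers $m\ge0$ and all $0<\beta\le1$,
\[
  \E\big[\lambda\{\sigma^2>\beta\rho\}\big]\le\frac2\beta\Big(\frac mn+\frac{\tau(m)}\rho\Big)\ .
\]
\end{lemma}

\begin{proof}
Add one more blind point $X_{n+1}$. Let $G'$ be the covariance matrix of the enlarged sample
$X'$, and $H=G'(G'+\rho)^{-1}=1-\rho(G'+\rho)^{-1}$. By the Schur complement formula, the last
diagonal entry of $H$ is $\sigma^2(X_{n+1})/(\rho+\sigma^2(X_{n+1}))$. The points are
exchangeable, so
\[
  \E\int\frac{\sigma^2}{\rho+\sigma^2}\,d\lambda=\frac{\E[\tr H]}{n+1}\ .
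\]
Let $U$ be the orthogonal projection of $\Reals^{n+1}$ on the orthogonal complement of the
vectors $e_k(X')$, $k\le m$. Since $H\le1$ and $H\le G'/\rho$ as quadratic forms,
$\tr H\le m+\tr(UG'U)/\rho$. Moreover,
\[
  \tr(UG'U)=\E\big[|Uf(X')|^2\mid X'\big]
  \le\sum_{i=1}^{n+1}\E\big[(f-\pi_mf)(X_i)^2\mid X'\big]\ ,
\]
and the right-hand side has mean $(n+1)\tau(m)$. It remains to observe that
$\sigma^2/(\rho+\sigma^2)\ge\beta/2$ wherever $\sigma^2>\beta\rho$.
\end{proof}

Blind search reaches a target of measure about $1/n$. A predictor can be trusted to locate this
target if it is badly wrong only on a set of measure $o(1/n)$, and by Chebyshev's inequality a
mean square error $o(1/n)$ is enough for that. This is the origin of the threshold.

\begin{theorem}\label{thm:unbounded}
Let $f$ be admissible, and let $\cN\subset\Naturals$ be an infinite set along which
$n\tau(\lfloor\theta n\rfloor)\to0$ for every $\theta>0$. Then $\Gamma_n(f)\to\infty$ along $\cN$.
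In particular, $\Gamma_n(f)\to\infty$ if $\alpha_k=o(k^{-2})$.

The algorithm achieving this depends only on $K$ and on the budget, and it does so also with
noisy evaluations.
\end{theorem}

\begin{proof}
The hypothesis is inherited by the integers $\lfloor n/2\rfloor$, $n\in\cN$. It therefore
suffices to find an algorithm with $n\E[Q_{2n}]\to0$ along $\cN$. Define $\eps=\eps_n>0$ by
\[
  \eps^8=\min_{m\ge1}\big(m/n+n\tau(m)\big)\ .
\]
Then $\eps\to0$ along $\cN$, and $\eps\ge n^{-1/8}$. We take $n$ so large that $\eps<1/2$.

The algorithm first evaluates $n$ blind points. With $\rho=1/n$, it computes
$\hat f(x)=\sum_iw_i(x)Y_i$ and the least number $q$ with
$\lambda\{\hat f<q\}\le\eps\le\lambda\{\hat f\le q\}$. It puts
\[
  B:=\{\sigma^2>\eps^4/n\}\ ,\qquad D:=B\cup\{\hat f\le q+2\eps\}\ ,
\]
and draws the other $n$ points independently from $\lambda(\,\cdot\mid D)$.

Lemma \ref{lem:kriging} gives $\E[\lambda(B)]\le2\eps^4$. The error set
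$N:=\{|\hat f-f|>\eps\}\setminus B$ is contained in the union of
\[
  N_1:=\{|\tilde f-f|>\eps/2\}\setminus B\qquad\text{and}\qquad
  N_2:=\{|\hat f-\tilde f|>\eps/2\}\setminus B\ .
\]
By \eqref{eq:sigma} and Chebyshev's inequality, $\E[\lambda(N_1)]\le4\eps^2/n$. Also by
\eqref{eq:sigma}, $|w|^2\le\eps^4$ outside $B$, so that
$P\{x\in N_2\mid f,X\}\le4\varsigma^2\eps^2$ for each $x$. Fix $y>0$ and put $\delta=y/n$. We get
\[
  \E[\lambda(B\cup N)]=O(\eps^2)\ ,\qquad
  \E[\lambda(T_\delta\cap N)]\le4\eps^2/n+4\varsigma^2\eps^2\delta=o(\delta)\ .
\]
With probability tending to one we thus have $\lambda(B\cup N)\le\eps/2$ and
$\lambda(T_\delta\cap N)\le\delta/2$. Assume these inequalities, and that $n$ is large enough for
$\delta\le\eps/2$.

On the one hand, $\lambda\{f\le q+\eps\}\ge\eps/2\ge\delta$, so $c_\delta\le q+\eps$. Hence
$T_\delta\setminus N\subset D$, and $\lambda(T_\delta\cap D)\ge\delta/2$. On the other hand,
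$\lambda\{f<q-\eps\}\le3\eps/2$, so $q-\eps\le c_{2\eps}$, and
\[
  \lambda(D)\le\eps/2+\lambda\{f\le c_{2\eps}+4\eps\}\ .
\]
This bound tends to zero almost surely, because $c_{2\eps}+4\eps$ tends to the essential infimum
of $f$ (possibly $-\infty$) and $f$ is tie-free.

Given $f$ and the first stage, the second stage then misses $T_\delta$ with probability at most
$\exp(-y/(2\lambda(D)))$. Therefore $P\{nQ_{2n}>y\}\to0$. By \eqref{eq:blind} applied to the
first stage, this probability is at most $e^{-y}$. Integration in $y$ and dominated convergence
finish the proof.
\end{proof}

When the mean square error is of the exact order $1/n$, the target may hide in the set where the
predictor fails. But in that case the target carries a fixed share of the energy of a function
in a known space of dimension $O(n)$. A repulsive design adapted to this space then finds it
more often than independent points do.

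\begin{theorem}\label{thm:critical}
Let $f$ be admissible, and let $\cN\subset\Naturals$ be an infinite set such that
$\sup_{M\in\cN}M\tau(\lfloor\theta M\rfloor)<\infty$ for every $\theta>0$. Then there is
$\theta_0\in(0,1]$ such that
\[
  \liminf_{M\to\infty,\ M\in\cN}\Gamma_{2\lfloor\theta_0M\rfloor}(f)>1\ .
\]
In particular, $\liminf_n\Gamma_n(f)>1$ if $\alpha_k=O(k^{-2})$.
\end{theorem}

\begin{proof}
The last assertion follows from the first with $\cN=\Naturals$, since
$(n+2)\Gamma_{n+1}\ge(n+1)\Gamma_n$. In what follows $M\in\cN$ is large, and constants do not
depend on $M$.

Let $\kappa=10^{-5}$. Since $c_{\kappa/2}>c_{\kappa/4}$ almost surely, we can fix $\eps>0$ with
$P\{c_{\kappa/2}-c_{\kappa/4}>2\eps\}\ge0.99$. Put $n=\lfloor\theta_0M\rfloor$ and
$\delta=1/(20n)$. As $M\tau(M)$ is bounded, we can fix $\theta_0$ so small that
$100\,\tau(M)\le\eps^2\delta/8$. Next, let $m=\lfloor\kappa n/4000\rfloor$. By hypothesis there is
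a constant $C_0>0$ such that $\rho:=C_0/n$ satisfies $\tau(m)/\rho\le\kappa/4000$.

Of our $2n$ evaluations, the first $n$ are blind. From them we compute $\tilde f$ and the set
$B:=\{\sigma^2>\rho\}$. Lemma \ref{lem:kriging} gives $\E[\lambda(B)]\le\kappa/1000$. Let $V$ be
the span of the functions $\ind_{B^c}e_k$, $k\le M$, and $\ind_{B^c}K(\cdot,X_i)$, $i\le n$.
Let $\Pi(x,y)$ be the kernel of the orthogonal projection on $V$. Since
$\int\Pi(x,x)\,d\lambda=\dim V\le2M$, the set $B':=\{x:\Pi(x,x)>2M/\kappa\}$ has measure at most
$\kappa$. Let $q$ be the least number with
$\lambda\{\tilde f<q\}\le\kappa\le\lambda\{\tilde f\le q\}$, and put
\[
  D:=B\cup B'\cup\{\tilde f<q\}\ .
\]
All these objects are known to the algorithm after the first stage.

By Markov's inequality, \eqref{eq:KL} and \eqref{eq:sigma}, the event $\Omega_0$ on which
\[
  c_{\kappa/2}-c_{\kappa/4}>2\eps\ ,\quad \lambda(B)\le\frac\kappa{10}\ ,\quad
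  \|(\tilde f-f)\ind_{B^c}\|^2\le100\rho\ ,\quad \|f-\pi_Mf\|^2\le\frac{\eps^2\delta}8
\]
has probability at least $0.96$. On $\Omega_0$ we have $\lambda(D)\le3\kappa$ and
$\lambda\{|\tilde f-f|>\eps\}\le\kappa/10+100\rho/\eps^2\le\kappa/2$. Hence
$\lambda\{f\le q+\eps\}\ge\kappa/2$, and
$q\ge c_{\kappa/2}-\eps\ge c_{\kappa/4}+\eps\ge c_\delta+\eps$. Consequently, on $\Omega_0$,
\begin{equation}\label{eq:surprise}
  \tilde f-f\ge\eps\quad\text{on } T_\delta\setminus D\ .
\end{equation}
Let $\Omega_1:=\Omega_0\cap\{\lambda(T_\delta\cap D)\ge\delta/2\}$ and
$\Omega_2:=\Omega_0\setminus\Omega_1$. One of these events has probability at least $0.48$. Which
one depends only on $M$ and on the law of $f$, so we may choose the second stage accordingly.

\emph{First case:} $P(\Omega_1)\ge0.48$. Draw $\lceil n/100\rceil$ points from
$\lambda(\,\cdot\mid D)$ (anywhere, if $\lambda(D)=0$), and the remaining ones blindly. On
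$\Omega_1$, the former miss $T_\delta$ with conditional probability at most
$\exp(-n\delta/(600\kappa))<0.1$. Let $Q'$ be the rank of the best of the
$2n-\lceil n/100\rceil$ blind points. Then $Q_{2n}\le Q'$ and
$P\{Q'\le2\delta\}\le4n\delta=0.2$. With probability at least $0.48\cdot0.9-0.2>0.2$ we have both
$Q_{2n}\le\delta$ and $Q'>2\delta$. Therefore
\[
  \E[Q_{2n}]\le\E[Q']-0.2\,\delta\le\frac1{1.99\,n}-\frac{0.01}n<\frac{0.99}{2n}\ .
\]

\emph{Second case:} $P(\Omega_2)\ge0.48$. The function $u:=\ind_{B^c}(\tilde f-\pi_Mf)$ belongs
to $V$. On $\Omega_2$, \eqref{eq:surprise} and the triangle inequality give
\[
  \|u\ind_{T_\delta\setminus D}\|\ge\eps\sqrt{\delta/2}-\eps\sqrt{\delta/8}=\eps\sqrt{\delta/8}\ ,
  \qquad \|u\|\le10\sqrt\rho+\eps\sqrt{\delta/8}\ .
\]
The ratio $\rho/\delta$ is constant, so $\|u\ind_{T_\delta\setminus D}\|^2\ge b\|u\|^2>0$ for a
constant $b>0$. For any set $T$, the operators $\ind_T\Pi\ind_T$ and $\Pi\ind_T\Pi$ have the same
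norm. Thus, on $\Omega_2$,
\begin{equation}\label{eq:eigen}
  \ind_T\Pi\ind_T\ \text{ has an eigenvalue at least $b$ whenever }\ T\supset T_\delta\setminus D\ .
\end{equation}

Put $a=\kappa\theta_0/4$ and $n'=n-n^{2/3}$. Let $J(x,y)=a\Pi(x,y)$ for $x,y\notin B'$, and
$J(x,y)=0$ otherwise. The eigenvalues of $J$ lie in $[0,1]$, and
$J(x,x)\le\theta_0M/2\le n'$. Generate the union of a determinantal process with kernel $J$ and an
independent Poisson process with intensity $(n'-J(x,x))\,\lambda(dx)$. Its size has mean $n'$ and
variance at most $n'$, so it exceeds $n$ with probability at most $n^{-1/3}$. Unless this happens,
we evaluate all its points. Any unused evaluations are made arbitrarily.

Condition on $f$ and the first stage, and let $\beta_k$ be the eigenvalues of
$\ind_{T_y}J\ind_{T_y}$. Their sum is $\int_{T_y}J(x,x)\,d\lambda$. The union therefore misses
$T_y$ with probability
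\[
  e^{-n'y}\prod_k(1-\beta_k)e^{\beta_k}\le e^{-n'y}\exp\Big(-\frac12\sum_k\beta_k^2\Big)\ .
\]
This is always at most $e^{-n'y}$. On $\Omega_2$ and for $y\ge\delta$, \eqref{eq:eigen} with
$T=T_y\setminus B'$ shows that it is at most $(1-\chi)e^{-n'y}$, where
$\chi:=1-e^{-a^2b^2/2}>0$. Since $Q_n$ is the rank after the blind stage,
\[
  \E[Q_{2n}]\le\int_0^1(1-y)^n\big(e^{-n'y}+n^{-1/3}\big)\,dy
   -\chi\int_\delta^{2\delta}e^{-n'y}\,P(\Omega_2\cap\{Q_n>y\})\,dy\ .
\]
The last integrand is at least $e^{-0.1}(0.48-0.1)>1/3$. Hence
\[
  \E[Q_{2n}]\le\frac1{n+n'}+n^{-4/3}-\frac\chi{60n}=\frac{1-\chi/30+o(1)}{2n}\ .
\]
In both cases $(2n+1)\E[Q_{2n}]$ is eventually below a constant smaller than one.
\end{proof}

\bigskip
We turn to the construction of hard processes on $I=[0,1]^d$. We add to a continuous background
a Poisson cloud of ever narrower spikes. Such sums of pulses are a classical way of producing a
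desired covariance (see e.g.\ \cite{CGM}). Independent heights would not serve our purpose,
because the lowest values would then sit where the background is low, and an algorithm could
exploit this. Instead, each spike is calibrated to reach a level that depends on its own label and
not on its surroundings. A small proportion of upward spikes compensates for the calibration, so
that it leaves no trace in the covariance.

Call \emph{background} a centred second-order process $g$ on $I$ whose paths are H\"older
continuous and, almost surely, coincide with no polynomial on a set of positive measure. The data
of the construction are:
\begin{itemize}
\item a background $g$ and an integer $p\ge1$;
\item integers $2\le L_0\le L_1\le\cdots$;
\item numbers $a_0,a_1,\ldots\ge0$, infinitely many of them positive, such that
$\sum_ka_k\le e^{-1}$ and $\sum_ka_kL_k^3<\infty$.
\end{itemize}
Put $\delta_k:=\sum_{j\ge k}a_j$. For $\delta_{k+1}\le u<\delta_k$ let $r(u):=2^{-k}$ and
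$L(u):=L_k$. Thus $r$ is nondecreasing and $L$ is nonincreasing on $(0,\delta_0)$. For each integer
$L\ge2$ fix a piecewise polynomial function $\psi_L\colon\Reals^d\to[0,1]$ of class $C^p$ that
vanishes outside $[-\frac12,\frac12]^d$ and equals $1$ on the concentric cube of side $1-1/L$. A
tensor product of splines will do.

Independently of $g$, take a Poisson process of triples
$(u,z,t)\in(0,\delta_0)\times\Reals^d\times[0,1]$ with intensity $r(u)^{-d}\,du\,dz\,dt$. Each
triple is a \emph{spike} with \emph{label} $u$. Its \emph{support} and its \emph{core} are the
closed cubes with centre $z$ and sides $r(u)$ and $(1-1/L(u))r(u)$. We keep only the spikes whose
support meets $I$. The intensity is such that
\begin{equation}\label{eq:rate}
  \text{the labels of the supports containing a given $x\in I$ form a Poisson process of rate $1$}
\end{equation}
on $(0,\delta_0)$. Only finitely many labels exceed any given positive number, so we can list the
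spikes with $u_1>u_2>\cdots$. Let $I_i$ be the intersection of the $i$-th support with $I$, and
$\phi_i(x):=\psi_{L(u_i)}((x-z_i)/r(u_i))$.

Define the levels
\[
  v(u):=g_*+\frac1{\log(1/u)}\ ,\qquad\text{where } g_*:=\min_Ig-1\ .
\]
The function $v$ is strictly increasing on $(0,\delta_0)$, with values in $(g_*,\min_I g)$.
Starting from $f_0=g$, we set $f_i:=f_{i-1}+Z_i\phi_i$, with the following heights. Writing
$L=L(u_i)$, let
\[
  b_i:=\min\Big\{L,\ \min_{I_i}f_{i-1}-v(u_i)\Big\}\ ,\qquad
  m_i:=(1-1/L)\,b_i\ ,\qquad h_i:=\frac{L^3-m_ib_i}{m_i}\ ,
\]
\[
  Z_i:=\begin{cases}
   -b_i&\text{if } t_i\le1-1/L\ ,\\
   h_i&\text{if } t_i>1-m_i/h_i\ ,\\
   0&\text{otherwise.}
  \end{cases}
\]
By induction, $0<b_i\le L$, $h_i>0$, and
\begin{equation}\label{eq:floor}
  f_i\ge v(u_i)\quad\text{on } I\ .
\end{equation}
The first two alternatives are disjoint, because $Lm_i^2+m_ib_i=Lm_ib_i\le L^3$ means that
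$m_i/h_i\le1/L$. Averaging over $t_i$ gives, whatever the value of $b_i$,
\begin{equation}\label{eq:moments}
  \int_0^1Z_i\,dt_i=-m_i+m_i=0\ ,\qquad \int_0^1Z_i^2\,dt_i=m_ib_i+m_ih_i=L(u_i)^3\ .
\end{equation}
Finally, let $f(x):=g(x)+\sum_iZ_i\phi_i(x)$ if $x$ lies in finitely many supports, and
$f(x):=g(x)$ otherwise. By \eqref{eq:rate}, the second alternative has probability zero for each
$x$. The paths of $f$ are bounded below by $g_*$. We also put
\[
  f^\delta:=g+\sum_{u_i\ge\delta}Z_i\phi_i\ ,\qquad W(\delta):=\lambda\{f<v(\delta)\}\ .
\]
The function $f^\delta$ is H\"older continuous, and the pair $(g,f^\delta)$ is independent of the
spikes with label less than $\delta$. By \eqref{eq:floor}, $f^\delta\ge v(\delta)$.

Three lemmas describe the process $f$. We write
$\hat\psi(\xi)=\int\psi(x)e^{-i\xi\cdot x}\,dx$.

\begin{lemma}\label{lem:cov}
The process $f$ is admissible. Its covariance is the sum of the covariance of $g$ and the
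stationary covariance with spectral density
\[
  S_0(\xi):=(2\pi)^{-d}\sum_{k\ge0}a_k2^{-kd}L_k^3\,|\hat\psi_{L_k}(2^{-k}\xi)|^2\ ,
\]
provided that the variance of $g$ is integrable over $I$.
\end{lemma}

\begin{proof}
Each $f_i$ is jointly measurable, hence so is $f$. Almost surely, almost every $x$ lies in finitely
many supports. Up to a null set, $\{f=c\}$ is then contained in $\bigcup_i\{f_i=c\}$. Each of these
sets is null, because $f_i-g$ is piecewise polynomial and $g$ is a background. So $f$ is tie-free.

Given $g$ and all the pairs $(u_i,z_i)$, the $t_i$ are independent and uniform, and $b_i$ depends
only on $t_1,\dots,t_{i-1}$. By \eqref{eq:moments}, the $Z_i$ are then centred and uncorrelated,
with variances $L(u_i)^3$. Hence $f-g$ is conditionally centred, with conditional covariance
$\sum_iL(u_i)^3\phi_i(x)\phi_i(y)$. The mean of this sum is
\[
  \sum_ka_k2^{kd}L_k^3\int_{\Reals^d}\psi_{L_k}(2^k(x-z))\,\psi_{L_k}(2^k(y-z))\,dz
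  \le\sum_ka_kL_k^3<\infty\ .
\]
By Plancherel's theorem it equals $\int e^{i\xi\cdot(x-y)}S_0(\xi)\,d\xi$. Being conditionally
centred, $f-g$ is uncorrelated with $g$.
\end{proof}

All the backgrounds used below have constant variance, so the proviso will always be met.

\begin{lemma}\label{lem:hide}
For every algorithm and all $n\ge1$, $0<\delta<\delta_0$ and $y>0$,
\[
  P\{Q_n\ge y\}\ge P\{W(\delta)\ge y\}-(1-e^{-n\delta})\ .
\]
\end{lemma}

\begin{proof}
Let $X_1',\dots,X_n'$ be the points that the algorithm chooses, with the same seed, on the
objective $f^\delta$. They are independent of the spikes with label less than $\delta$. By
\eqref{eq:rate}, with probability at least $e^{-n\delta}$ none of them lies in the support of such a
spike. On this event $f(X_i')=f^\delta(X_i')$ for all $i\le n$, and by induction the runs on $f$ and on
$f^\delta$ coincide. All observed values are then at least $v(\delta)$, so that
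$Q_n\ge W(\delta)$.
\end{proof}

\begin{lemma}\label{lem:volume}
We have $\E[W(\delta)^2]\le\delta^2+\delta\,r(\delta)^d$. Moreover, let $\delta\to0$ along a
sequence on which $r(\delta)^d/\delta$ is bounded. Then:
\begin{enumerate}[(i)]
\item if $L_k\to\infty$, then $\liminf\E[W(\delta)]/\delta\ge1$;
\item if $L_k=2$ for all $k$, then $\liminf\E[W(\delta)]/\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f^\delta\ge v(\delta)$, we have $W(\delta)\le\sum_{u_i<\delta}\lambda(I_i)$. This Poisson sum
has mean $\delta$, by \eqref{eq:rate}. Its terms are at most $r(\delta)^d$, so its variance is at
most $\delta\,r(\delta)^d$. This proves the first assertion.

Fix $x\in I$, $\eps\in(0,1)$ and $\eta\in(0,\delta_0]$, and let $\delta<\eta$. Let $H_\delta$ be the
event that some spike $(u,z,t)$ has the following properties:
\begin{itemize}
\item $u\le(1-\eps)\delta$, $t\le1-1/L(u)$, and its core contains $x$;
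\item its support meets no support with label in $(u,\eta)$;
\item no support with label less than $u$ contains $x$.
\end{itemize}
There is at most one such spike. A support with label $u'>u$ meets the given one only if its centre
lies in a cube of side $r(u)+r(u')\le2r(u')$. The spikes excluded by the last two conditions
therefore have total intensity at most $2^d(\eta-u)+u\le2^d\eta$. By the Mecke formula,
\[
  P(H_\delta)\ge e^{-2^d\eta}\int_0^{(1-\eps)\delta}\big(1-1/L(u)\big)^{d+1}\,du
  \ge e^{-2^d\eta}\,(1-\eps)\,\delta\,\big(1-1/L(\delta)\big)^{d+1}\ .
\]

Suppose that $H_\delta$ occurs, and let $i$ be the index of the spike. Then $f_{i-1}=f^\eta$ on
$I_i$, and $f(x)=f^\eta(x)-b_i$. Let $\omega(\delta)$ be the largest oscillation of $f^\eta$ on the
intersection of $I$ with a cube of side $r(\delta)$. The definition of $b_i$ gives
\[
  f(x)\le\max\big\{f^\eta(x)-L(\delta),\ v((1-\eps)\delta)+\omega(\delta)\big\}\ .
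\]
Thus $f(x)<v(\delta)$ on $H_\delta\cap H'_\delta$, where
\[
  H'_\delta:=\big\{f^\eta(x)\le g_*+L(\delta)\big\}\cap
  \big\{\omega(\delta)<v(\delta)-v((1-\eps)\delta)\big\}\ .
\]
The event $H'_\delta$ is determined by $(g,f^\eta)$, and $H_\delta$ by the spikes with label less than
$\eta$. They are therefore independent.

Since $f^\eta$ is H\"older continuous and $r(\delta)^d=O(\delta)$, on each path $\omega(\delta)$
decays like a positive power of $\delta$. The difference $v(\delta)-v((1-\eps)\delta)$ is of order
$1/\log^2(1/\delta)$. So the second condition in $H'_\delta$ holds eventually, almost surely.

In case (i) the first condition also holds eventually. Hence
$\liminf P\{f(x)<v(\delta)\}/\delta\ge e^{-2^d\eta}(1-\eps)$. We integrate over $x$, apply Fatou's
lemma, and let $\eta,\eps\to0$.

In case (ii) take $\eps=1/2$ and $\eta=\delta_0$, so that $f^\eta=g$. The same argument bounds
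$\liminf\E[W(\delta)]/\delta$ from below by a positive multiple of
$\E[\lambda\{g\le\min_Ig+1\}]$. This is positive because $g$ is continuous.
\end{proof}

We now fit the parameters to a given covariance.

\begin{theorem}\label{thm:hard}
Let $K$ be a regular covariance on $[0,1]^d$.
\begin{enumerate}[(i)]
\item If $\ell(R)\to\infty$, there is an admissible process with covariance $K$ such that
\begin{equation}\label{eq:profile}
  \lim_{n\to\infty}\ \inf_AP\{nQ_n^A\ge y\}=e^{-y}\qquad\text{for all } y>0\ .
\end{equation}
This process has the asymptotic No-Free-Lunch property.
\item If $\limsup_{R\to\infty}\ell(R)>0$, there is an admissible process with covariance $K$ such that
$\liminf_n\Gamma_n<\infty$. If $\liminf_{R\to\infty}\ell(R)>0$, there is one such that
$\sup_n\Gamma_n<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The covariance.} Take $p$ with $2^p\ge2\Delta$. Since $\psi_L$ is of class $C^p$ with compact
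support, there are constants $\Lambda(L)\ge L^3$, nondecreasing in $L$, such that
$L^3|\hat\psi_L(\xi)|^2\le\Lambda(L)(1+|\xi|)^{-p}$. Put $s_k:=s(2^k)$. The integrability of $S$
gives $\sum_k2^{kd}s_k<\infty$. For a sequence $(L_k)$ to be specified, let
\[
  a_k:=\gamma\,\frac{2^{kd}(s_k-s_{k+1})}{\Lambda(L_k)}\ .
\]
Here $\gamma>0$ is so small that $\gamma\sum_k2^{kd}s_k\le e^{-1}$ and $\gamma(1+2\Delta)\le1/2$.
Since $0<s_k\to0$, these numbers meet the requirements of the construction.

Given $\xi$, let $j\ge0$ be the least integer with $|\xi|\le2^j$. In the sum below, the terms with
$k\ge j$ are bounded by a telescoping series. For $k<j$ we use $s_k\le\Delta^{j-k}s_j$ and
$|\xi|>2^{j-1}$. This gives
\begin{align}
  S_0(\xi)&\le\gamma\sum_k(s_k-s_{k+1})(1+2^{-k}|\xi|)^{-p}\notag\\
  &\le\gamma s_j\Big(1+\sum_{k<j}\Delta^{j-k}2^{-(j-1-k)p}\Big)
  \le\gamma(1+2\Delta)S(\xi)\le\tfrac12S(\xi)\ .\label{eq:dominated}
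\end{align}
For the background we take the classical random wave
\[
  g(x):=\sqrt{2\Sigma}\,\cos(\xi\cdot x+\vartheta)\ ,\qquad \Sigma:=\int(S-S_0)\ ,
\]
where $\xi$ has density $(S-S_0)/\Sigma$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. It
is centred, with spectral density $S-S_0$. When $\xi\ne0$, its difference with any polynomial is a
nonzero real-analytic function, and so vanishes only on a null set. By Lemma \ref{lem:cov}, the
resulting process $f$ is admissible and has covariance exactly $K$.

We shall need a lower bound for the tails of $(a_k)$. Splitting $\{|\xi|>2^j\}$ into dyadic shells,
we find a constant $c>0$ such that
\begin{equation}\label{eq:tail}
  A_j:=\sum_{k\ge j}2^{kd}(s_k-s_{k+1})\ge(1-2^{-d})\sum_{k\ge j}2^{kd}s_k\ge c\,F(2^j)\ .
\end{equation}

\emph{Proof of (i).} By \eqref{eq:tail}, the numbers $M_j:=\inf_{i\ge j}2^{id}A_i$ increase to
infinity. Choose an increasing sequence $k_j\ge j$ such that the terms with $j\le k\le k_j$
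contribute at least half of $A_j$. Let $L_k\to\infty$ so slowly that
$\Lambda(L_{k_j})\le\sqrt{M_j}$ for all large $j$. Then
$2^{jd}\delta_j\ge\gamma\sqrt{M_j}/2\to\infty$. For $\delta_{k+1}\le\delta<\delta_k$ we have
$r(\delta)^d/\delta\le2^{-kd}/\delta_{k+1}$, and therefore $r(\delta)^d/\delta\to0$ as
$\delta\to0$.

Lemma \ref{lem:volume} now shows that $\E[(W(\delta)/\delta-1)^2]\to0$. Fix $y'>y$, and apply Lemma
\ref{lem:hide} with $\delta=y'/n$ and threshold $y/n$. We obtain
\[
  \liminf_n\ \inf_AP\{nQ_n^A\ge y\}\ge e^{-y'}\ .
\]
Letting $y'\downarrow y$ gives the lower bound in \eqref{eq:profile}, and blind search gives the
upper bound. By Fatou's lemma, $\liminf_n\inf_An\E[Q^A_n]\ge\int_0^\infty e^{-y}\,dy=1$. Hence
$\Gamma_n(f)\to1$.

\emph{Proof of (ii).} Take $L_k=2$ for all $k$. For $2^j\le R<2^{j+1}$ we have
$\ell(R)\le2^d\ell(2^j)$. So, for some $\ell_0>0$, the set $\mathcal J=\{j:\ell(2^j)\ge\ell_0\}$ is
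infinite under the first hypothesis, and contains all large $j$ under the second.

By \eqref{eq:tail} there is $\gamma_1>0$ such that $\delta:=\gamma_12^{-jd}<\delta_j$ for all
$j\in\mathcal J$. For these values, $r(\delta)^d\le2^{-jd}=\delta/\gamma_1$. By Lemma
\ref{lem:volume} and the Paley--Zygmund inequality, there are $\gamma_2,\gamma_3>0$ such that
$P\{W(\delta)\ge\gamma_2\delta\}\ge2\gamma_3$ for all large $j\in\mathcal J$. Lemma \ref{lem:hide}
then gives, for every algorithm,
\[
  \E[Q_n]\ge\gamma_2\gamma_3\,\delta\qquad\text{whenever } n\le\gamma_3/\delta\ .
\]
In particular every $\Gamma_n(f)$ is finite, and $\Gamma_n(f)\le2^d/(\gamma_2\gamma_3^2)$ for
$2^{-d}\gamma_3/\delta\le n\le\gamma_3/\delta$. These intervals contain infinitely many integers.
Under the second hypothesis they contain all large integers.
\end{proof}

A last lemma connects the spectral tail with the eigenvalues.

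\begin{lemma}\label{lem:tau}
If $K$ is regular, then for every $\theta>0$ there is a constant $C_\theta$ such that
$n\tau(\lfloor\theta n\rfloor)\le C_\theta\,\ell(n^{1/d})$ for all large $n$.
\end{lemma}

\begin{proof}
We have $S(\xi/2)\le\Delta^2S(\xi)$, and hence $F(R)\le\Delta^2F(2R)$. With $q=2\log_2\Delta$,
iteration gives
\begin{equation}\label{eq:doubling}
  F(R)\le\Delta^2(R'/R)^qF(R')\ ,\qquad 0<R\le R'\ .
\end{equation}
Fix an integer $p>q/2$. Divide $I$ into $N^d$ equal cubes, and let $V$ be the space of functions
that are polynomials of degree less than $p$ on each of them. Then $\dim V\le(pN)^d$. By Taylor's
formula, the distance from $x\mapsto e^{i\xi\cdot x}$ to the complexification of $V$ is at most
$\min\{1,(\sqrt d\,|\xi|/N)^p\}$. Expanding in an orthonormal basis of $V$, we see that
$\E[\dist(f,V)^2]$ is the integral of the square of this distance against $S$. By \eqref{eq:KL} and
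\eqref{eq:doubling},
\[
  \tau\big((pN)^d\big)\le d^p\int\min\{1,(|\xi|/N)^{2p}\}\,S(\xi)\,d\xi
  =\frac{2p\,d^p}{N^{2p}}\int_0^NR^{2p-1}F(R)\,dR\le C\,F(N)\ .
\]
Take the largest $N$ with $(pN)^d\le\theta n$. It is comparable to $n^{1/d}$, and
\eqref{eq:doubling} completes the proof.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $K$ be a regular covariance on $[0,1]^d$, and let $\mathcal P(K)$ be the class of admissible
processes with covariance $K$.
\begin{enumerate}[(a)]
\item $\Gamma_n(f)\to\infty$ for every $f\in\mathcal P(K)$ if and only if
$\lim_{R\to\infty}R^dF(R)=0$.
\item $\Gamma_n(f)$ is bounded for some $f\in\mathcal P(K)$ if and only if
$\liminf_{R\to\infty}R^dF(R)>0$.
\item Some $f\in\mathcal P(K)$ has the asymptotic No-Free-Lunch property if and only if
$\lim_{R\to\infty}R^dF(R)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
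Theorem \ref{thm:hard} gives the necessity in (a) and the sufficiency in (b) and (c). Lemma
\ref{lem:tau} and Theorem \ref{thm:unbounded} give the sufficiency in (a).

For the two remaining implications, note that $\ell(n^{1/d})\le2\ell(R)$ when $R\ge1$ and
$n=\lceil R^d\rceil$. If $\liminf\ell=0$, then $\ell(n^{1/d})\to0$ along an infinite set of integers.
By Lemma \ref{lem:tau} and Theorem \ref{thm:unbounded}, $\Gamma_n(f)$ is then unbounded for every
$f\in\mathcal P(K)$. If $\liminf\ell<\infty$, then $\ell(n^{1/d})$ is bounded on an infinite set of
integers. By Lemma \ref{lem:tau} and Theorem \ref{thm:critical}, $\limsup_n\Gamma_n(f)>1$ for every
$f\in\mathcal P(K)$.
\end{proof}

\begin{corollary}\label{cor:matern}
Let $K$ be a Mat\'ern covariance of smoothness $\nu$ on $[0,1]^d$, with spectral density $S$.
\begin{enumerate}[(a)]
\item If $\nu>d/2$, then $\Gamma_n(f)\to\infty$ for every $f\in\mathcal P(K)$.
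\item If $\nu=d/2$, then $\liminf_n\Gamma_n(f)>1$ for every $f\in\mathcal P(K)$, and
$\sup_n\Gamma_n(f)<\infty$ for some $f\in\mathcal P(K)$.
\item If $\nu<d/2$, then $\Gamma_n(f)\to1$ for some $f\in\mathcal P(K)$. Given $\eps\in(0,1)$, one can
choose $f$ so that $P\{f(x)\ne g(x)\}\le\eps$ for all $x$, where $g$ is a stationary Gaussian process
with spectral density between $(1-\eps)S$ and $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\ell(R)\asymp R^{d-2\nu}$. The first claim of (b) follows from Lemma \ref{lem:tau} and
Theorem \ref{thm:critical} with $\cN=\Naturals$. Theorem \ref{thm:main} gives the rest, except the
last sentence.

For that one, take $\gamma$ so small in the proof of Theorem \ref{thm:hard} that $\delta_0\le\eps$ and,
by \eqref{eq:dominated}, $S_0\le\eps S$. Replace the random wave by the centred Gaussian process $g$
with spectral density $S-S_0$. By \eqref{eq:rate}, $P\{f(x)\ne g(x)\}\le\delta_0$. We only have to
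check that $g$ is a background.

The spectral density has a finite moment of some positive order, so $g$ has a H\"older continuous
version by Kolmogorov's criterion. Let $m$ be the dimension of the space of polynomials of degree at
most $k$. For distinct points $x_0,\dots,x_m$, the Gaussian vector $(g(x_0),\dots,g(x_m))$ is
nondegenerate, because the spectral density is positive. Almost surely, then, no such polynomial
interpolates it. By Fubini's theorem, almost surely this holds for almost all tuples of points, so $g$
agrees with no such polynomial on a set of positive measure. As $k$ is arbitrary, we are done.
\end{proof}

\begin{remark}\label{rem:noise}
Parts (a) and (b) of Theorem \ref{thm:main}, and the sufficiency in (c), remain true if $\Gamma_n$ is
defined with noisy evaluations. Indeed, Theorem \ref{thm:unbounded} allows noise, and the bounds of
Theorem \ref{thm:hard} persist because an algorithm with exact evaluations can add the noise itself.
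Recall that $Q_n$ refers to the true value at the best point visited; the algorithm is not required to
identify that point.
\end{remark}

For admissible processes, the results of this section amount to the following.
\begin{itemize}
\item On any standard domain, eigenvalues $o(k^{-2})$ force the speed-up to tend to infinity, and
eigenvalues $O(k^{-2})$ force its lower limit to exceed one.
\item For regular stationary covariances, the behaviour of $R^dF(R)$ decides exactly whether the
speed-up must tend to infinity, may stay bounded, or may tend to one.
\end{itemize}

\section{Conclusion and open questions}\label{sec:Conc}

Measurability rules out exact equality between all algorithms, but it does not give the optimiser an
advantage over blind search to leading order. Neither does a known Mat\'ern covariance of smoothness
below $d/2$. In that range, an asymptotic gain has to come from further assumptions on the model. By
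Corollary \ref{cor:matern}(c), it is not even enough to assume that the process agrees with a Gaussian
one outside a set of small expected measure. Above the threshold, the covariance is all one needs to
know, with or without noise.

Three questions are left open.
\begin{itemize}
\item Theorem \ref{thm:hard} uses regularity to fit localised spikes under the spectral density. We do
not have a criterion for lacunary spectra, or for general non-stationary covariances.
\item We have not proved the necessity in Theorem \ref{thm:main}(c) for noisy evaluations. The proof of
Theorem \ref{thm:critical} needs a prediction error of order $1/n$, which noise destroys.
\item Our results are asymptotic. It would be useful to know the rate at which $\Gamma_n$ can approach
$1$ below the threshold, and the budget at which the gain sets in above it, given some information on
the distribution of values near the minimum.
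\end{itemize}

\end{document}
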